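# A Short Convergence Proof for Direct Secant Updates of Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Doolittle updating algorithm of Dennis and Marwil applies a safeguarded sparse Broyden update to the upper triangular factor of an approximate Jacobian between periodic restarts. This paper gives a short proof of their theorem that the algorithm converges locally and q-superlinearly. The system is assumed to be continuously differentiable, with a nonsingular Jacobian at the root. The pivoting must keep the multipliers bounded, as partial and threshold pivoting do. The restart Jacobians must be exact, or else sufficiently accurate and asymptotically exact. The proof reduces to one scalar recurrence and uses no perturbation theory for the triangular factors.

**1. Introduction.** Let $F: D_0\subset\mathbf R^n\to\mathbf R^n$ be continuously differentiable on an open set $D_0$, with Jacobian $J(x)$. We seek a point $x_*\in D_0$ with $F(x_*)=0$, and suppose that $J_*=J(x_*)$ is nonsingular. Write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the $j$th unit vector. For small $t\ge0$ put

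$$\omega(t)=\max\{\|J(x)-J_*\| : \|x-x_*\|\le t\}. \tag{1.1}$$

This function is nondecreasing and tends to zero with $t$.

A Newton-like method for this problem has the form

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k. \tag{1.2}$$

The sparse update of Schubert [13] and Broyden [1] produces $B_{k+1}$ cheaply, but the result has to be factored again. Dennis and Marwil [3] avoid that expense by updating the upper triangular factor alone, with a fresh factorization every $m$ steps. Their main result [3, Theorem 3.9] is that this method is locally q-superlinearly convergent.

Their proof compares the computed factors with the factors of $J_*$. It first shows that triangular factors are Lipschitz continuous and that a pivot sequence chosen near $x_*$ also works at $x_*$. It continues with a bounded deterioration estimate of the kind developed in [2], a family of weighted norms, a double induction, and a theorem from [4]. The argument as printed ends by showing that the error ratio tends to zero along the restart indices.

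The proof given here never factors $J_*$. Pivoting bounds the entries of the unit lower triangular factor, and hence its condition number. It follows that an update changes $B_k$ by at most a constant times the relative secant residual. The single quantity

$$a_k=\|B_k-J_*\|+\omega(\|x_k-x_*\|) \tag{1.3}$$

therefore grows by at most a fixed factor per update, and each restart makes it small again. Since $a_k$ also controls the error ratio, that ratio tends to zero along all indices.

The principle that restarts compensate for a weak estimate on the updates is not new. The closest earlier work I know is that of Martínez [8], [9] and of Gomes-Ruggiero and Martínez [5] on column-updating and factorization-scaling methods, and I take the principle from there. The contribution here is to obtain the required estimate directly from the pivoting rule and to reduce the induction to a recurrence for (1.3). Johnson and Austria [7] and Martínez [10] obtain superlinear convergence without restarts, but for different methods, in which both factors change. See [6] for a comparison of algorithms and [11] for a survey. My account of [5]–[11] rests on abstracts and recollection rather than on a line-by-line comparison.

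Section 2 recalls the algorithm, and Section 3 contains the estimate for the update and the theorem. Section 4 gives three examples concerning the hypotheses.

**2. The Doolittle Updating Method.** Fix an integer $m\ge1$ and a number $\beta>0$. We number the iterates consecutively and call the indices $p=0,m,2m,\dots$ *restarts*.

At a restart, a matrix $J_p$ is factored as $PJ_p=LU_p$. Here $P$ is a permutation matrix, $L$ is unit lower triangular, and $U_p$ is upper triangular. The factorization comes with an upper triangular sparsity pattern containing the nonzeros of $U_p$. Let $S_j$ be the orthogonal projector onto the coordinates that this pattern allows in row $j$. The matrices $P,L,S_1,\dots,S_n$ are replaced only at restarts, so we suppress their dependence on $p$.

*Doolittle Updating Algorithm* [3]. Given $x_0$, do the following for $k=0,1,2,\dots$.

(1) If $k$ is a restart, let $J_k$ be $J(x_k)$ or an approximation to it, and factor $PJ_k=LU_k$.

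(2) Solve $LU_ks_k=-PF(x_k)$. Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.

(3) If $k+1$ is not a restart, put $v_k=L^{-1}Py_k$ and $X_k=\{j: 0<\|s_k\|\le\beta\|S_js_k\|\}$, and set

$$U_{k+1}=U_k+\sum_{j\in X_k}\frac{e_j^T(v_k-U_ks_k)}{\|S_js_k\|^2}\,e_j(S_js_k)^T. \tag{2.1}$$

This is the iteration (1.2) with $B_k=P^TLU_k$. At a restart, $B_p=J_p$.

**3. Convergence.** We first isolate the one property of pivoting that is needed and then bound the effect of an update. The convergence theorem follows, and its proof is in Appendix 1.

*Definition* 3.1. A pivoting strategy is *bounded* if there are a neighborhood of $J_*$ and a number $T\ge1$ such that, for every $A$ in the neighborhood, the strategy yields a factorization $PA=LU$ with

$$|l_{ij}|\le T\quad\text{for all } i,j. \tag{3.1}$$

Partial pivoting, which the algorithm in [3] specifies, gives (3.1) with $T=1$ for every nonsingular $A$. Threshold pivoting, which the analysis in [3] allows, accepts a pivot only if no entry below it is more than $T$ times as large in modulus. That is precisely (3.1). Both strategies are therefore bounded.

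The unit lower triangular matrices satisfying (3.1) form a compact set of nonsingular matrices. Hence there is a constant $K=K(n,T)$ such that all of them satisfy

$$\|L\|\,\|L^{-1}\|\le K. \tag{3.2}$$

LEMMA 3.2. *Suppose that $k+1$ is not a restart, that $L$ satisfies* (3.2), *and that $\|y_k-B_ks_k\|\le a\|s_k\|$ for some $a\ge0$. Then $\|B_{k+1}-B_k\|\le\beta Ka$.*

*Proof.* If $s_k=0$, then $B_{k+1}=B_k$. Otherwise put

$$w=v_k-U_ks_k=L^{-1}P(y_k-B_ks_k).$$

For $j\in X_k$, row $j$ of $U_{k+1}-U_k$ has length $|w_j|/\|S_js_k\|\le\beta|w_j|/\|s_k\|$. The other rows vanish. Summing squares gives

$$\|U_{k+1}-U_k\|\le\|U_{k+1}-U_k\|_F\le\beta\|w\|/\|s_k\|\le\beta\|L^{-1}\|a.$$

Since $B_{k+1}-B_k=P^TL(U_{k+1}-U_k)$, the lemma follows. ∎

As usual, q-superlinear convergence means that $\|x_{k+1}-x_*\|\le r_k\|x_k-x_*\|$ with $r_k\to0$.

THEOREM 3.3. *Let $F$ be continuously differentiable on an open set containing $x_*$, with $F(x_*)=0$ and $J_*$ nonsingular. Fix $m\ge1$, $\beta>0$, and a bounded pivoting strategy. There is a constant $M$ such that, for every sufficiently small $\delta>0$, the following holds for some $\varepsilon>0$.*

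*Suppose that $\|x_0-x_*\|<\varepsilon$ and that, at each restart $p$, either $J_p=J(x_p)$ or $\|J_p-J_*\|<\delta$. Then the Doolittle updating algorithm is well defined, and $\|x_{k+1}-x_*\|\le\frac12\|x_k-x_*\|$ for all $k$. Moreover, for each restart $p$ and $p\le k<p+m$,*

$$\|x_{k+1}-x_*\|\le M\big[\|J_p-J_*\|+\omega(\|x_p-x_*\|)\big]\,\|x_k-x_*\|. \tag{3.3}$$

*If also $J_p-J(x_p)\to0$, in particular if $J_p=J(x_p)$ for all $p>0$, then $x_k\to x_*$ q-superlinearly.*

This contains [3, Theorem 3.9]. The hypothesis $\|J_0-J_*\|_F<\delta$ made there implies $\|J_0-J_*\|<\delta$, and the Lipschitz hypothesis made there is not needed. Two conventions are left implicit in that statement but are used in its proof. The pivots come from a threshold rule [3, Corollary 3.5], and the later restart matrices lie within $\delta$ of $J_*$ and tend to it [3, Appendix 1, Parts 2 and 3]. Examples 4.1 and 4.2 show that the conclusion can fail with unrestricted pivots, or with restart matrices that do not tend to $J_*$.

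If $\omega(t)\le\kappa t$, as in [3], and the restart Jacobians are exact, then (3.3) also gives

$$\|x_{p+m}-x_*\|\le(2M\kappa)^m\|x_p-x_*\|^{m+1}.$$

This is the classical order $m+1$ of Newton's method with the Jacobian held fixed for $m$ steps [12].

*Remark* 3.4. The "pivoting strategy $P_0$" of [3] may also be read as a permutation that is selected once and reused at later restarts. The theorem covers this reading too.

Call $P$ *good* if $PJ_*$ has an LU decomposition without pivoting. The pivots in that decomposition are nonzero, because $J_*$ is nonsingular. The multipliers for $PA$ are rational functions of $A$ defined at $J_*$, so they exist and are bounded near $J_*$. There are finitely many permutations, so any strategy that uses only good ones is bounded.

Now suppose that a threshold rule selects $P$ for matrices $A_\nu\to J_*$, with lower factors $L_\nu$. By (3.1), a subsequence of the $L_\nu$ converges to a unit lower triangular $L$. Each $L_\nu^{-1}PA_\nu$ is upper triangular, hence so is $L^{-1}PJ_*$, and $P$ is good. By finiteness again, every permutation selected close enough to $J_*$ is good and may be reused.

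**4. Examples.** In each example $F$ is a polynomial map, $x_*=0$, and $J_*$ is nonsingular. The starting point can be taken arbitrarily close to $x_*$.

*Example* 4.1. *It is not enough that $PJ(x_0)$ can be factored.* Let $F(\xi,\eta)=((1+\xi)\eta,\ \xi)^T$, $m\ge2$ and $\beta\ge1$, and force $P=I$. For $0<h<1$ take $x_0=(-h,b)^T$ with $b=\sqrt{h^3(1-h)}$. The matrix $J_0=J(x_0)$ has an LU decomposition with first pivot $b$ and multiplier $1/b$. One finds

$$s_0=\Big(h,\ -\frac b{1-h}\Big)^T,\qquad \|s_0\|^2=\frac{h^2}{1-h},\qquad y_0-J_0s_0=F(x_1)=\Big(-\frac{hb}{1-h},\ 0\Big)^T.$$

The first row of $U_0$ is full, so $S_1=I$ and that row is updated. Its first entry becomes

$$b-\frac{hb}{1-h}\cdot\frac{h}{\|s_0\|^2}=0.$$

Thus $U_1$ is singular, although $F(x_1)\ne0$.

*Example* 4.2. *A fixed difference step can give only linear convergence.* Let $n=m=1$ and $F(x)=x+x^2$. A forward difference with a fixed step $h>0$ gives $J_k=1+2x_k+h$. For $x_0>0$ the iterates decrease to zero, and

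$$\frac{x_{k+1}}{x_k}=\frac{x_k+h}{1+2x_k+h}\to\frac h{1+h}\neq0.$$

In general, forward differences with step $h_p$ satisfy $\|J_p-J_*\|\le\sqrt n\,\omega(\|x_p-x_*\|+|h_p|)$, by the mean value inequality applied to each column. After a reduction of $\varepsilon$, Theorem 3.3 therefore gives q-superlinear convergence when the $h_p$ are small and tend to zero.

*Example* 4.3. *The test involving $\beta$ cannot be dropped.* Dennis and Marwil expected this [3, Section 5]. Let $F(\xi,\eta)=(\xi,\ \eta+\xi^2)^T$, $m\ge2$, and $x_0=(h,2h^2)^T$ with $0<h<\frac12$. Partial pivoting on $J_0=J(x_0)$ gives $P=U_0=I$ and $L=J_0$. Then

$$s_0=(-h,-h^2)^T,\qquad v_0-U_0s_0=F(x_1)=(0,h^2)^T.$$

If the second row is updated regardless of the test, its diagonal entry becomes $1-h^4/h^4=0$. Again $U_1$ is singular and $F(x_1)\ne0$.

**5. Conclusion.** Each safeguard in the algorithm has one role in the proof. Pivoting bounds the condition number of $L$, the test involving $\beta$ bounds the correction to $U_k$, and restarting bounds the number of corrections that can accumulate. The same proof works when restarts occur at irregular intervals of at most $m$ steps. It also works for a QR factorization in which $R$ is updated by (2.1), with $Q$ in place of $P^TL$ and $K=1$.

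**Appendix 1.** The only ingredients of the proof are Lemma 3.2 and the mean value inequality.

*Proof of Theorem* 3.3. Put $\gamma=\|J_*^{-1}\|$ and $c=1+\beta K$, and write

$$t_k=\|x_k-x_*\|,\qquad a_k=\|B_k-J_*\|+\omega(t_k).$$

Let $\delta$ be so small that $6\gamma c^{m-1}\delta\le1$ and the neighborhood in Definition 3.1 contains every matrix within $\delta$ of $J_*$. Choose $\varepsilon$ so that the closed $\varepsilon$-ball about $x_*$ lies in the domain of $F$ and $\omega(\varepsilon)<\delta$.

*Part* 1: *One step.* Suppose that $t_k<\varepsilon$ and $\gamma a_k\le\frac13$. For every vector $z$,

$$\|B_kz\|\ge\|J_*z\|-a_k\|z\|\ge\frac{2}{3\gamma}\|z\|.$$

So $B_k$ is nonsingular, $x_{k+1}$ is defined, and $\|B_k^{-1}\|\le\frac32\gamma$.

On the closed ball of radius $t_k$ about $x_*$, the derivative of $x\mapsto F(x)-B_kx$ has norm at most $a_k$. Hence, for $x$ and $x'$ in that ball,

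$$\|F(x)-F(x')-B_k(x-x')\|\le a_k\|x-x'\|. \tag{A.1}$$

Take $x=x_*$ and $x'=x_k$. The vector on the left is then $B_k(x_{k+1}-x_*)$, so

$$t_{k+1}\le\tfrac32\gamma a_kt_k\le\tfrac12t_k. \tag{A.2}$$

In particular $x_{k+1}$ lies in the ball. Taking $x=x_{k+1}$ and $x'=x_k$ in (A.1) gives $\|y_k-B_ks_k\|\le a_k\|s_k\|$. If $k+1$ is not a restart, Lemma 3.2 and the monotonicity of $\omega$ now yield

$$a_{k+1}\le a_k+\|B_{k+1}-B_k\|\le c\,a_k. \tag{A.3}$$

*Part* 2: *Linear convergence.* Let $p$ be a restart with $t_p<\varepsilon$, as is the case for $p=0$. Then $\|J_p-J_*\|<\delta$, either by hypothesis or because $\omega(\varepsilon)<\delta$. So $J_p$ is factored with (3.2) in force, and $a_p<2\delta$. Part 1 applies in turn to $k=p,\dots,p+m-1$, because (A.2) keeps $t_k<\varepsilon$ and (A.3) keeps

$$a_k\le c^{k-p}a_p\le2c^{m-1}\delta\le\frac1{3\gamma}. \tag{A.4}$$

At the end $t_{p+m}<\varepsilon$, and the argument repeats from the next restart. Thus the algorithm is well defined, (A.2) holds for every $k$, and $t_k\to0$.

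*Part* 3: *Superlinear convergence.* By (A.2) and (A.4), $t_{k+1}\le Ma_pt_k$ for $p\le k<p+m$, where $M=\frac32\gamma c^{m-1}$. This is (3.3). If $J_p-J(x_p)\to0$, then

$$a_p\le\|J_p-J(x_p)\|+2\omega(t_p)\to0,$$

and the convergence is q-superlinear. ∎

*Remark on the constants.* The following refinement is not needed for the theorem. The factor $c^{m-1}$, which is exponential in $m$, may be replaced throughout by $1+\beta K\sqrt{m-1}$. For this we use the projection identity behind [3, Lemma 3.6], with $U_p$ in place of the upper factor of $J_*$.

Let $p\le k<p+m-1$ and $j\in X_k$. Put $z=S_js_k$, and let $d^T$ be row $j$ of $U_k-U_p$. Since $S_jd=d$, row $j$ of $U_{k+1}-U_p$ is

$$d^T\Big(I-\frac{zz^T}{\|z\|^2}\Big)+e_j^T(v_k-U_ps_k)\frac{z^T}{\|z\|^2},$$

and these two terms are orthogonal. Inequality (A.1) at index $p$ gives $\|v_k-U_ps_k\|\le\|L^{-1}\|a_p\|s_k\|$. Summing over the rows, we obtain

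$$\|U_{k+1}-U_p\|_F^2\le\|U_k-U_p\|_F^2+\big(\beta\|L^{-1}\|a_p\big)^2.$$

Hence $a_k\le a_p+\|B_k-B_p\|\le(1+\beta K\sqrt{k-p}\,)\,a_p$ for $p\le k<p+m$. This bound takes the place of $c^{k-p}a_p$ in the induction of Part 2.
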